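# Convexity of the image of a positive definite quadratic map: sharp bounds for all $f$-divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\psi:\mathbb R^n\to\mathbb R^k$ be given by $k$ positive definite quadratic forms, and let $a$ be a probability vector in the convex hull of its image. Barvinok showed that the image contains a probability vector within bounded relative entropy distance from $a$, and Yuan and Parrilo found the best constant. We find the best bound, independent of $n$ and $k$, for every $f$-divergence. For every convex $f:(0,\infty)\to\mathbb R$ and every $m$, some probability vector $b$, a convex combination of at most $m$ points of the image, satisfies $\sum_i a_if(b_i/a_i)\le \mathbf E f(\chi^2_m/m)$. The proof replaces Gaussian rounding by Brownian motion on a nested family of spheres. We also prove that any such combination nearest to $a$ in relative entropy meets the optimal bounds for all Rényi divergences of orders $1\le\alpha\le 2$, $\alpha<1+m/2$, at once. Finally, with $(1+o(1))m$ points instead of $m$, one $b$ serves all convex $f$.

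## 1. Introduction

Let $q_1,\dots,q_k:\mathbb R^n\to\mathbb R$ be positive definite quadratic forms and let
$$\psi(x)=\bigl(q_1(x),\dots,q_k(x)\bigr).$$
We study how well the cone $\psi(\mathbb R^n)$ approximates its convex hull. Let $C$ be the set of points of $\operatorname{conv}\psi(\mathbb R^n)$ whose coordinates sum to $1$. Let $C_m\subset C$ consist of those points that are convex combinations of at most $m$ points of $\psi(\mathbb R^n)$. Thus $C_1$ is a section of the image itself. The points of $C$ are positive probability vectors, and they can be compared by the relative entropy
$$D(a\|b)=\sum_{i=1}^k a_i\ln\frac{a_i}{b_i}.$$

Barvinok [Ba14] proved that every $a\in C$ satisfies $D(a\|b)\le 4.8$ for some $b\in C_1$, and $D(a\|b)<15/\sqrt m$ for some $b\in C_m$. Yuan and Parrilo [YP21, Section 2.4] replaced $4.8$ by $\gamma+\ln2\approx1.27$, where $\gamma$ is Euler's constant. They also showed that no smaller constant works for all $n$ and $k$. A stronger dimension-free theorem must therefore say more about the ratios $b_i/a_i$ than the mean of their logarithms.

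For a convex function $f:(0,\infty)\to\mathbb R$ we consider the *$f$-divergence*
$$D_f(a,b)=\sum_{i=1}^k a_if\left(\frac{b_i}{a_i}\right),$$
where we do not insist that $f(1)=0$. Throughout, $\zeta_1,\zeta_2,\dots$ are independent standard Gaussian variables and
$$\xi_m=\frac{\zeta_1^2+\dots+\zeta_m^2}{m}.$$
The expectation $\mathbf Ef(\xi_m)$ is well defined in $(-\infty,+\infty]$. Our main result identifies it as the worst-case distance from $C$ to $C_m$.

**(1.1) Theorem.** *Let $m$ be a positive integer.*

1. *Let $q_1,\dots,q_k$ be positive definite quadratic forms and let $a\in C$. There is a random point $b\in C_m$ such that*
$$\mathbf Ef\left(\frac{b_i}{a_i}\right)\le\mathbf Ef(\xi_m)$$
*for all $i$ and all convex $f:(0,\infty)\to\mathbb R$. In particular, for each such $f$ there is a point $b\in C_m$ with*
$$D_f(a,b)\le \mathbf Ef(\xi_m).$$
2. *For every convex $f:(0,\infty)\to\mathbb R$ and every real $\beta<\mathbf Ef(\xi_m)$, there are $n$, $k$, positive definite forms $q_1,\dots,q_k$ and $a\in C$ such that $D_f(a,b)>\beta$ for all $b\in C_m$.*

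The choice $f(s)=-\ln s$ and $m=1$ gives the constant of [YP21]. The choice $f(s)=(s-1)\ln s$ bounds the relative entropy in both directions: some $b\in C_m$ satisfies
$$D(a\|b)+D(b\|a)\le\frac2m.$$
The choice $f(s)=|s-1|$ gives a point $b\in C_m$ with
$$\sum_{i=1}^k|a_i-b_i|\le\frac{2(m/2e)^{m/2}}{\Gamma(1+m/2)}<\frac{2}{\sqrt{\pi m}}.$$
Both non-strict bounds are optimal for every $m$. For $m=1$ the second one is $\sqrt{8/(\pi e)}\approx0.97$, whereas [YP21] combined with Pinsker's inequality gives about $1.59$.

The proofs in [Ba14] and [YP21] sample a Gaussian vector and then rescale it so that $b_1+\dots+b_k=1$. When $f$ is a logarithm or a single power, homogeneity accounts for the rescaling, and the bound on $\min_b D_f(a,b)$ follows by a routine extension of [YP21]. That argument is not available for general $f$. We construct instead a random vector of *constant length* on which every positive semidefinite form is at least as concentrated as on the Gaussian vector.

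The next result shows that the best point $b$ in Barvinok's theorem satisfies a continuum of further optimal inequalities.

**(1.2) Theorem.** *Let $q_1,\dots,q_k$ be positive definite quadratic forms, let $a\in C$, and let $b$ be any point of $C_m$ at which $D(a\|b)$ is minimal. Then*
$$\sum_{i=1}^k a_i\left(\frac{a_i}{b_i}\right)^p\le\mathbf E\,\xi_m^{-p}=\left(\frac m2\right)^p\frac{\Gamma(m/2-p)}{\Gamma(m/2)}$$
*for all $p$ such that $0<p\le1$ and $p<m/2$.*

The logarithm of the left-hand side, divided by $p$, is the Rényi divergence of order $1+p$. Letting $p\to0$ with $m=1$ recovers $D(a\|b)\le\gamma+\ln2$. By Part (2) of Theorem 1.1, each of these bounds is optimal, and for $p\ge m/2$ there is no dimension-free bound.

To see the gain, take $m=1$. Theorem 1.2 implies that the indices with $b_i\le sa_i$ have total $a$-weight $O(s^p)$ as $s\to0$, for every fixed $p<1/2$. A bound on the relative entropy gives only $O(1/|\ln s|)$. The principle that extremal points of a product stay away from the zeros of the factors is familiar from plank and polarization problems, see [Or24] and [GOP26].

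At a small cost in the number of points, one $b$ works for all $f$.

**(1.3) Theorem.** *For every $\epsilon>0$ there is a constant $M_0(\epsilon)$ with the following property. Let $q_1,\dots,q_k$ be positive definite quadratic forms, let $a\in C$, and let $m$ and $M\ge(1+\epsilon)m+M_0(\epsilon)$ be positive integers. Then there is a point $b\in C_M$ such that*
$$D_f(a,b)\le\mathbf Ef(\xi_m)\quad\text{for all convex } f:(0,\infty)\to\mathbb R.$$

Part (2) of Theorem 1.1 with $f(s)=(s-1)^2$ shows that $M\ge m$ is necessary, so the number of points is asymptotically optimal. We do not know whether $M=m$ suffices.

Section 2 collects facts about quadratic forms of shifted Gaussian vectors. Section 3 constructs the random vector of constant length. Theorems 1.1, 1.2 and 1.3 are proved in Sections 4, 5 and 6.

## 2. Quadratic forms and shifted Gaussian measures

**(2.1) The convex order.** For integrable random variables $U$ and $V$, we write $U\le_{cx}V$ if $\mathbf Ef(U)\le\mathbf Ef(V)$ for all convex $f:\mathbb R\to\mathbb R$. A *test function* is a smooth convex function on $\mathbb R$ whose second derivative has compact support. We use the following standard facts, see Section 3.A of [SS07].

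(a) We have $U\le_{cx}V$ if and only if $\mathbf EU=\mathbf EV$ and $\mathbf E(U-t)_+\le\mathbf E(V-t)_+$ for all real $t$. By smoothing, it is also enough to compare expectations of test functions.

(b) If $U\le_{cx}V$ and both are positive, then $\mathbf Ef(U)\le\mathbf Ef(V)$ for all convex $f:(0,\infty)\to\mathbb R$. Indeed, such an $f$ is an increasing limit of maxima of finitely many affine functions.

(c) The order is preserved under sums of independent variables.

(d) If $U$ is a convex combination of the constant $\mathbf EV$ and of possibly dependent copies of $V$, then $U\le_{cx}V$. This is Jensen's inequality. In particular, $\xi_{m'}\le_{cx}\xi_m$ for $m'\ge m$.

For a positive semidefinite matrix $S$, written $S\succeq0$, we denote by $g_S$ a centered Gaussian vector with covariance $S$, independent of all other random variables present.

**(2.2) Lemma.** *Let $q$ be a positive semidefinite quadratic form on $\mathbb R^n$, let $x\in\mathbb R^n$, let $S\succeq0$, and put $w=\mathbf Eq(g_S)$. Then*

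1. *$q(g_S)\le_{cx}w\,\xi_1$;*
2. *for all $\theta\ge0$,*
$$\mathbf Ee^{-\theta q(x+g_S)}\le(1+2\theta w)^{-1/2}\exp\left\{-\frac{\theta q(x)}{1+2\theta w}\right\};$$
3. *for every test function $f$, the function $h(s)=\mathbf Ef\bigl(q(\sqrt s\,x+g_S)\bigr)$ is convex on $[0,\infty)$.*

*Proof.* Write $q(y)=\|Ay\|^2$ and diagonalize the covariance of $Ag_S$ by an orthogonal transformation. Then $q(\sqrt s\,x+g_S)$ has the distribution of
$$\sum_{j=1}^n(\sqrt s\,\mu_j+\sigma_j\zeta_j)^2,\qquad\text{where}\quad\sum_j\mu_j^2=q(x),\quad\sum_j\sigma_j^2=w.$$
Part (1) follows from (2.1d) with $s=0$. A Gaussian integration gives
$$\mathbf Ee^{-\theta q(\sqrt s\,x+g_S)}=e^{-s\omega(\theta)}\prod_{j=1}^n(1+2\theta\sigma_j^2)^{-1/2},\qquad\omega(\theta)=\sum_{j=1}^n\frac{\theta\mu_j^2}{1+2\theta\sigma_j^2}.\tag{2.2.1}$$
Since $\sigma_j^2\le w$ and $\prod_j(1+2\theta\sigma_j^2)\ge1+2\theta w$, we get Part (2).

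For Part (3) we use the classical Poisson representation of the noncentral $\chi^2$ distribution. Let $\delta>0$. Then $e^{-\delta\omega(\theta)}$ is the Laplace transform of a non-negative random variable $U$, a sum of $n$ independent terms. If $\sigma_j=0$, the $j$-th term is the constant $\delta\mu_j^2$. Otherwise it is the sum of a Poisson number, with mean $\delta\mu_j^2/(2\sigma_j^2)$, of independent exponential variables with mean $2\sigma_j^2$.

Let $W=q(\sqrt s\,x+g_S)$, and let $U_1,U_2$ be copies of $U$, all three independent. By (2.2.1), the variables $W+U_1$ and $W+U_1+U_2$ are distributed as $q(\sqrt{s+\delta}\,x+g_S)$ and $q(\sqrt{s+2\delta}\,x+g_S)$. Therefore
$$h(s+2\delta)-2h(s+\delta)+h(s)=\mathbf E\bigl[f(W+U_1+U_2)-f(W+U_1)-f(W+U_2)+f(W)\bigr].$$
The expression in brackets is non-negative, because $f$ is convex and $U_1,U_2\ge0$. As $h$ is continuous, it is convex. ∎

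## 3. A random vector on the sphere

The following theorem is our substitute for Gaussian rounding.

**(3.1) Theorem.** *For every $n\times n$ matrix $X\succeq0$ there is a random vector $x\in\mathbb R^n$ such that $\|x\|^2=\operatorname{trace}X$ almost surely and*
$$q(x)\le_{cx}q(g_X)$$
*for every positive semidefinite quadratic form $q$.*

We remove the Gaussian covariance in layers, each a multiple of an orthogonal projection. Diffusions have been used for rounding other semidefinite programs in [AB+20] and [EN19]. The comparison of expectations by Itô's formula and the backward heat equation is a standard device, compare [Ha85].

**(3.2) Lemma.** *Let $L\subset\mathbb R^n$ be a subspace of dimension $\ell\ge1$, let $P$ be the orthogonal projection onto $L$, and let $T\ge0$. Let $y\in L$ be a random vector of constant length. Then there is a random vector $y'\in L$ such that $\|y'\|^2=\|y\|^2+\ell T$ and*
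$$\mathbf Ef\bigl(q(y'+g_S)\bigr)\le\mathbf Ef\bigl(q(y+g_{S+TP})\bigr)$$
*for all $S\succeq0$, all positive semidefinite forms $q$ and all test functions $f$.*

*Proof.* Suppose first that $y=0$. Let $y'$ be uniform on the sphere of radius $\sqrt{\ell T}$ in $L$. Then $g_{S+TP}$ is distributed as $\sqrt{\xi_\ell}\,y'+g_S$, with $\xi_\ell$, $y'$ and $g_S$ independent. Condition on $y'$. Since $\mathbf E\xi_\ell=1$, the claim follows from Part (3) of Lemma 2.2 and Jensen's inequality.

Suppose now that $\|y\|>0$. For $x\in L\setminus\{0\}$, let $\Pi(x)$ be the orthogonal projection of $L$ onto $L\cap x^\perp$. Let $B_t$ be a standard Brownian motion in $L$, independent of $y$, and consider the equation
$$dx_t=\Pi(x_t)\,dB_t+\frac{x_t}{2\|x_t\|^2}\,dt,\qquad x_0=y.$$
Its coefficients are smooth on $L\setminus\{0\}$, so a solution exists until it leaves every compact subset of $L\setminus\{0\}$. By Itô's formula,
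$$d\|x_t\|^2=2\langle x_t,dx_t\rangle+\operatorname{trace}\Pi(x_t)\,dt=\ell\,dt.$$
Hence $\|x_t\|^2=\|y\|^2+\ell t$, and the solution exists for all $t\ge0$. We take $y'=x_T$. This vector does not depend on $S$, $q$ or $f$.

Given $S$, $q$ and $f$, define
$$H(t,x)=\mathbf Ef\bigl(q(x+g_{S+(T-t)P})\bigr)\quad\text{for}\quad0\le t\le T,\ x\in L.$$
All derivatives of $f\circ q$ grow at most polynomially. So $H$ is smooth and $\partial_tH=-\frac12\Delta H$, where all derivatives in $x$ are taken within $L$. By Itô's formula, the drift of $H(t,x_t)$ at $x_t=x$ equals
$$\partial_tH+\frac12\left(\Delta H-\frac{\langle(\nabla^2H)x,x\rangle}{\|x\|^2}\right)+\frac{\langle\nabla H,x\rangle}{2\|x\|^2}=\frac{\langle\nabla H,x\rangle-\langle(\nabla^2H)x,x\rangle}{2\|x\|^2}=-\frac{2h''(1)}{\|x\|^2},$$
where $h(s)=H(t,\sqrt s\,x)$. By Part (3) of Lemma 2.2, the drift is non-positive. Since $x_t$ is bounded on $[0,T]$, the stochastic integral in Itô's formula has mean $0$. Thus $\mathbf EH(T,x_T)\le\mathbf EH(0,y)$, which is the required inequality. ∎

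**(3.3) Proof of Theorem 3.1.** Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $X$, let $e_1,\dots,e_n$ be corresponding orthonormal eigenvectors, and put $\lambda_{n+1}=0$. Let $P_\ell$ be the orthogonal projection onto $L_\ell=\operatorname{span}(e_1,\dots,e_\ell)$. Define
$$T_\ell=\lambda_\ell-\lambda_{\ell+1}\ge0\qquad\text{and}\qquad S_\ell=\sum_{j>\ell}T_jP_j.$$
Then $S_0=X$, $S_n=0$ and $S_{\ell-1}=S_\ell+T_\ell P_\ell$.

Start with $y_0=0$. Since the subspaces $L_\ell$ increase, Lemma 3.2 successively produces random vectors $y_\ell\in L_\ell$ with $\|y_\ell\|^2=\|y_{\ell-1}\|^2+\ell T_\ell$ and
$$\mathbf Ef\bigl(q(y_\ell+g_{S_\ell})\bigr)\le\mathbf Ef\bigl(q(y_{\ell-1}+g_{S_{\ell-1}})\bigr).$$
For $x=y_n$ we obtain $\|x\|^2=\sum_\ell\ell T_\ell=\operatorname{trace}X$, and $\mathbf Ef(q(x))\le\mathbf Ef(q(g_X))$ for all positive semidefinite $q$ and all test functions $f$. It remains to apply (2.1a). ∎

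## 4. Proof of Theorem 1.1

**(4.1) Notation.** We write $\langle A,B\rangle=\operatorname{trace}(AB)$ for symmetric matrices, and $x\otimes x$ for the matrix with entries $x_ix_j$. Let $Q_i$ be the matrix of $q_i$. As in [Ba14], an invertible linear change of variables, which preserves the image of $\psi$, allows us to assume for the rest of the paper that
$$Q_1+\dots+Q_k=I.$$
Then $C$ is the image of $\{Y\succeq0:\operatorname{trace}Y=1\}$ under the map $Y\mapsto(\langle Q_1,Y\rangle,\dots,\langle Q_k,Y\rangle)$, and $C_m$ is the image of the subset where $\operatorname{rank}Y\le m$. In particular, $C_m$ is compact. Given $a\in C$, we fix $X\succeq0$ with
$$\operatorname{trace}X=1\qquad\text{and}\qquad a_i=\langle Q_i,X\rangle=\mathbf Eq_i(g_X).$$

**(4.2) Proof of Part (1).** Let $x_1,\dots,x_m$ be independent copies of the vector from Theorem 3.1, and let
$$b=\frac1m\sum_{j=1}^m\psi(x_j).$$
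Since $\|x_j\|=1$, we have $b\in C_m$. By Theorem 3.1 and Part (1) of Lemma 2.2, we have $q_i(x_j)/a_i\le_{cx}\xi_1$. Hence $b_i/a_i\le_{cx}\xi_m$ by (2.1c), and (2.1b) gives the first claim. Averaging with the weights $a_i$ gives $\mathbf ED_f(a,b)\le\mathbf Ef(\xi_m)$. So the minimum of $D_f(a,\cdot)$ on $C_m$ is at most $\mathbf Ef(\xi_m)$. ∎

**(4.3) Proof of Part (2).** We discretize the rotation invariant family of rank one forms. The same family is used for the logarithm in [PR04], [AG+17] and [YP21].

Subtracting an affine function from $f$ changes $D_f(a,b)$ and $\mathbf Ef(\xi_m)$ by the same constant, so we may assume that $f\ge0$. By monotone convergence, there is a convex Lipschitz function $f_0\ge0$ on $\mathbb R$ such that $f_0\le f$ on $(0,\infty)$ and $\mathbf Ef_0(\xi_m)>\beta$.

Let $n\ge m$, and let $v$ be distributed according to the uniform probability measure $\mu$ on $\mathbb S^{n-1}$. Let $Y\succeq0$ have trace $1$ and rank at most $m$, with largest eigenvalues $\lambda_1,\dots,\lambda_m$. Then
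$$\mathbf Ef_0\bigl(n\langle Yv,v\rangle\bigr)=\mathbf Ef_0\Bigl(n\sum_{j=1}^m\lambda_jv_j^2\Bigr)\ge\mathbf Ef_0\Bigl(\frac nm\sum_{j=1}^mv_j^2\Bigr)=\mathbf Ef_0\left(\frac{\xi_m}{\xi_n}\right).\tag{4.3.1}$$
The inequality holds because a convex symmetric function on a simplex is minimal at the center. Here $\xi_m$ and $\xi_n$ are formed from the same sequence $\zeta_1,\zeta_2,\dots$. Since $\xi_n\to1$ almost surely, Fatou's lemma allows us to fix $n$ for which the right-hand side of (4.3.1) exceeds $\beta$.

Partition $\mathbb S^{n-1}$ into Borel sets $A_1,\dots,A_k$ of positive measure and diameter at most $\delta$. Define
$$Q_i=n\int_{A_i}v\otimes v\ d\mu(v)\qquad\text{and}\qquad a_i=\langle Q_i,I/n\rangle=\mu(A_i).$$
Each $Q_i$ is positive definite, because $A_i$ has positive measure and hyperplanes have measure zero. Also $\sum_iQ_i=I$ and $a\in C$.

Let $b\in C_m$ correspond to a matrix $Y$ as above. Then $b_i/a_i$ is the average of $n\langle Yv,v\rangle$ over $A_i$, so it differs from each value of this function on $A_i$ by at most $2n\delta$. Therefore
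$$D_f(a,b)\ge D_{f_0}(a,b)\ge\mathbf Ef_0(\xi_m/\xi_n)-2n\delta\operatorname{Lip}(f_0).$$
For small $\delta$ the right-hand side exceeds $\beta$. ∎

## 5. Proof of Theorem 1.2

Put $\nu=m/2$. We compare the minimizer $b$ with a one-parameter family of its Gaussian perturbations, and then integrate the resulting inequalities against a suitable positive weight. Define
$$\Lambda(\theta)=\sum_{i=1}^ka_ie^{-\nu\theta b_i/a_i}\qquad\text{and}\qquad G(z)=(1-z)^{-\nu}\Lambda\left(\frac z{1-z}\right)-1.$$
Since all $b_i$ are positive, $\Lambda$ and its derivative decay exponentially. Hence $G$ extends to a continuously differentiable function on $[0,1]$, and $G(0)=0$.

**(5.1) Lemma.** *If $b$ minimizes $D(a\|\cdot)$ on $C_m$, then*
$$\int_0^1\bigl(G(z)-G(uz)\bigr)\frac{(1-z)^{\nu-1}}z\,dz\le0\quad\text{for all}\quad0<u<1.$$

*Proof.* Write $b=\frac1m\sum_{j=1}^m\psi(x_j)$. Let $g_1,\dots,g_m$ be independent copies of $g_X$, and let
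$$c=\frac1m\sum_{j=1}^m\psi\bigl(\sqrt u\,x_j+\sqrt{1-u}\,g_j\bigr),\qquad\sigma=c_1+\dots+c_k.$$
Then $\mathbf Ec=ub+(1-u)a$, so $\mathbf E\sigma=1$. Almost surely $\sigma>0$ and $c/\sigma\in C_m$. The minimality of $b$ gives
$$\sum_{i=1}^ka_i\ln\frac{c_i}{b_i}\le\ln\sigma\le\sigma-1.\tag{5.1.1}$$

Apply Part (2) of Lemma 2.2 to each of the $m$ summands, with the form $q_i/a_i$, with $w=1-u$, and with $\theta/2$ in place of $\theta$. This gives
$$\mathbf Ee^{-\nu\theta c_i/a_i}\le\bigl(1+(1-u)\theta\bigr)^{-\nu}\exp\left\{-\frac{\nu u\theta}{1+(1-u)\theta}\cdot\frac{b_i}{a_i}\right\}.\tag{5.1.2}$$
In particular, $\mathbf P(c_i\le s)=O(s^\nu)$ as $s\to0$, so $\ln c_i$ is integrable.

In the Frullani integral
$$\ln\frac{c_i}{b_i}=\int_0^\infty\left(e^{-\nu\theta b_i/a_i}-e^{-\nu\theta c_i/a_i}\right)\frac{d\theta}\theta$$
the sign of the integrand does not depend on $\theta$. So we may take the expectation under the integral. By (5.1.1) and (5.1.2),
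$$\int_0^\infty\left[\Lambda(\theta)-\bigl(1+(1-u)\theta\bigr)^{-\nu}\Lambda\left(\frac{u\theta}{1+(1-u)\theta}\right)\right]\frac{d\theta}\theta\le0.$$
Substitute $\theta=z/(1-z)$. Then
$$1+(1-u)\theta=\frac{1-uz}{1-z},\qquad\frac{u\theta}{1+(1-u)\theta}=\frac{uz}{1-uz},\qquad\frac{d\theta}\theta=\frac{dz}{z(1-z)},$$
and the expression in square brackets becomes $(1-z)^\nu\bigl(G(z)-G(uz)\bigr)$. ∎

**(5.2) Lemma.** *Let $0<p<\min\{1,\nu\}$. Every $F\in C^1[0,1]$ with $F(0)=0$ satisfies*
$$\int_0^1\!\!\int_0^1\bigl(F(z)-F(uz)\bigr)\frac{(1-z)^{\nu-1}}z\,\frac{u^{p-1}}{(1-u)^{p+1}}\,dz\,du=\frac{\Gamma(1-p)\Gamma(\nu)}{p\,\Gamma(\nu-p)}\int_0^1F(z)z^{p-1}(1-z)^{\nu-p-1}dz.$$

*Proof.* Since $|F(z)-F(uz)|\le(1-u)z\max|F'|$, both sides converge absolutely and are continuous linear functionals of $F$ in the $C^1$ norm. By the density of polynomials, it suffices to consider $F(z)=z^j$ with $j\ge1$.

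The function $u^{p-1}(1-u)^{-p-1}$ is the derivative of $p^{-1}u^p(1-u)^{-p}$. Integration by parts gives
$$\int_0^1(1-u^j)\frac{u^{p-1}}{(1-u)^{p+1}}\,du=\frac jp\int_0^1u^{j+p-1}(1-u)^{-p}du=\frac{\Gamma(1-p)\Gamma(j+p)}{p\,\Gamma(j)}.$$
The integral in $z$ on the left is $\Gamma(j)\Gamma(\nu)/\Gamma(j+\nu)$. The integral on the right is $\Gamma(j+p)\Gamma(\nu-p)/\Gamma(j+\nu)$. The two sides agree. ∎

**(5.3) Proof of Theorem 1.2.** Let $0<p<\min\{1,\nu\}$. We have
$$s^{-p}=\frac{\nu^p}{\Gamma(p)}\int_0^\infty e^{-\nu\theta s}\theta^{p-1}d\theta\qquad\text{and}\qquad\mathbf Ee^{-\nu\theta\xi_m}=(1+\theta)^{-\nu}.$$
Therefore
$$\begin{aligned}\sum_{i=1}^ka_i\left(\frac{a_i}{b_i}\right)^p-\mathbf E\,\xi_m^{-p}&=\frac{\nu^p}{\Gamma(p)}\int_0^\infty\bigl(\Lambda(\theta)-(1+\theta)^{-\nu}\bigr)\theta^{p-1}d\theta\\&=\frac{\nu^p}{\Gamma(p)}\int_0^1G(z)z^{p-1}(1-z)^{\nu-p-1}dz.\end{aligned}$$
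By Lemmas 5.1 and 5.2, the last integral is non-positive. The remaining case $p=1<\nu$ follows by continuity in $p$. ∎

## 6. Proof of Theorem 1.3

We may assume that $0<\epsilon\le1$. Put $N=\lceil(1+\epsilon)m\rceil$, so that $m\le N\le2m$. For $t>0$ define
$$h_t(s)=\begin{cases}(s-t)_+&\text{if }t\ge1,\\(t-s)_+&\text{if }t<1.\end{cases}$$
The random variable equal to $b_i/a_i$ with probability $a_i$ has mean $1$, as does $\xi_m$. By (2.1a) and (2.1b), it is enough to find $b$ such that
$$D_{h_t}(a,b)\le\mathbf Eh_t(\xi_m)\quad\text{for all}\quad t>0.\tag{$*$}$$
One convex function will take care of all $t$ far from $1$. For $t$ near $1$ we use concentration.

**(6.1) Lemma.** *There is $K=K(\epsilon)\ge1$ such that, for all $m$ large enough in terms of $\epsilon$, the convex function*
$$F(s)=\sup\left\{\frac{h_t(s)}{\mathbf Eh_t(\xi_m)}:\ |\ln t|\ge\frac K{\sqrt m}\right\}$$
*is finite on $(0,\infty)$ and satisfies $\mathbf EF(\xi_N)\le1/4$.*

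*Proof.* Let $\delta=1/\sqrt m$ and $J(u)=e^u-1-u$. The density of $\ln\xi_m$ is $\kappa_me^{-mJ(u)/2}$, where $\kappa_m\sim\sqrt{m/(4\pi)}$ by Stirling's formula. We take $m$ so large that $\kappa_N\le2\kappa_m$ and $\delta\le\epsilon/8$.

Let $s=e^u$. If $|u|\le K\delta$ then $F(s)=0$. If $u>K\delta$, only $t$ with $1<t<s$ contribute to the supremum, and for them $\mathbf Eh_t(\xi_m)\ge h_t(s)\mathbf P(\xi_m\ge s)$. So $F(s)\le1/\mathbf P(\xi_m\ge s)$. Similarly, $F(s)\le1/\mathbf P(\xi_m\le s)$ if $u<-K\delta$. Let $v=\delta\operatorname{sign}u$. Integrating the density between $u$ and $u+v$, we get in both cases
$$F(e^u)\le\frac{e^{mJ(u+v)/2}}{\delta\kappa_m}.\tag{6.1.1}$$

We have the identity
$$J(u+v)=J(u)+J(v)+(e^u-1)(e^v-1),$$
together with $J(v)\le\delta^2$ and $|e^v-1|\le2\delta$. Moreover, $|e^u-1|\le J(u)+\sqrt{2J(u)}$, because $J(u)\ge u^2/2$ for $u\ge0$ and $J(u)\ge(1-e^u)^2/2$ for $u\le0$. Since $2\delta\sqrt{2J(u)}\le\epsilon J(u)/4+8\delta^2/\epsilon$, it follows that
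$$J(u+v)\le\left(1+\frac\epsilon2\right)J(u)+\frac{9\delta^2}\epsilon.\tag{6.1.2}$$

Finally, $J$ is convex, $J(0)=0$ and $J(\pm\delta)\ge\delta^2/3$. Hence $J(u)\ge\delta|u|/3$ for $|u|\ge\delta$. Combining this with (6.1.1), (6.1.2) and $N\ge(1+\epsilon)m$, we obtain
$$\mathbf EF(\xi_N)\le\frac{2e^{5/\epsilon}}\delta\int_{|u|\ge K\delta}e^{-\epsilon mJ(u)/4}du\le2e^{5/\epsilon}\int_{|z|\ge K}e^{-\epsilon|z|/12}dz.$$
This is at most $1/4$ for a suitable $K=K(\epsilon)$. ∎

**(6.2) Lemma.** *Let $a\in C$ and let $r$ be a positive integer. There is a random point $b\in C_{N+r}$ such that*

1. *$b_i/a_i\le_{cx}\xi_N$ for all $i$;*
2. *if $h:\mathbb R\to\mathbb R$ is smooth and convex, $|h'|\le1$ and $h''\le A$, then*
$$\operatorname{Var}D_h(a,b)\le\frac{16}{rN}+\frac{53A^2}{N^3}.$$

*Proof.* Write $X=X_1+X_2$, where $X_1$ is the part of the spectral decomposition of $X$ with eigenvalues greater than $1/r$. Then $\operatorname{rank}X_1\le r$ and $\operatorname{trace}X_2^2\le1/r$. Let $x_1,\dots,x_N$ be independent copies of the vector given by Theorem 3.1 for $X_2$, and let
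$$b_i=\langle Q_i,X_1\rangle+\frac1N\sum_{j=1}^Nq_i(x_j).$$
Then $b\in C_{N+r}$. Put $\rho_i=\langle Q_i,X_2\rangle/a_i\in[0,1]$. As in Section 4.2, we have $q_i(x_j)/a_i\le_{cx}\rho_i\xi_1$. By (2.1c) and (2.1d),
$$b_i/a_i\le_{cx}1-\rho_i+\rho_i\xi_N\le_{cx}\xi_N,$$
which proves Part (1).

The Efron–Stein inequality [BLM13, Theorem 3.1] and symmetry give
$$\operatorname{Var}D_h(a,b)\le N\,\mathbf E\operatorname{Var}\bigl(D_h(a,b)\mid x_2,\dots,x_N\bigr).$$
Fix $x_2,\dots,x_N$ and write $b_i/a_i=w_i+q_i(x_1)/(Na_i)$, where $w_i$ does not depend on $x_1$. The sum $\sum_iq_i(x_1)=\|x_1\|^2$ is constant. So Taylor's formula yields
$$D_h(a,b)=\text{const}+\frac{q(x_1)}N+R,$$
where
$$q=\sum_{i=1}^k\bigl(1+h'(w_i)\bigr)q_i\qquad\text{and}\qquad|R|\le\frac A{2N^2}\sum_{i=1}^ka_i\left(\frac{q_i(x_1)}{a_i}\right)^2.$$
The matrix $Q$ of $q$ satisfies $0\preceq Q\preceq2I$. By Theorem 3.1,
$$\operatorname{Var}q(x_1)\le\operatorname{Var}q(g_{X_2})=2\operatorname{trace}(QX_2QX_2)\le8\operatorname{trace}X_2^2\le\frac8r.$$
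By Jensen's inequality and $\mathbf E\xi_1^4=105$, the conditional expectation of $R^2$ is at most $105A^2/(4N^4)$. Thus the conditional variance is at most $16/(rN^2)+53A^2/N^4$, and Part (2) follows. ∎

**(6.3) Proof of Theorem 1.3.** All constants below depend on $\epsilon$ alone. Let $K$ and $F$ be as in Lemma 6.1, and let $b$ be as in Lemma 6.2, with $r$ to be chosen. For large $m$ we have $\mathbf ED_F(a,b)\le\mathbf EF(\xi_N)\le1/4$. Since $F\ge0$, with probability at least $3/4$ we have $D_F(a,b)\le1$. In that event, $(*)$ holds whenever $|\ln t|\ge K/\sqrt m$.

For $m\ge K^2$, every remaining $t$ has the form $t=1+\tau/\sqrt m$ with $|\tau|\le2K$. Define
$$U(\tau)=\sum_{i=1}^ka_i\left(\sqrt m\left(\frac{b_i}{a_i}-1\right)-\tau\right)_+,$$
$$V(\tau)=\mathbf E\bigl(\sqrt m(\xi_m-1)-\tau\bigr)_+,\qquad W(\tau)=\mathbf E\bigl(\sqrt m(\xi_N-1)-\tau\bigr)_+.$$
These functions are $1$-Lipschitz. Since $h_t(s)-(s-t)_+$ is affine in $s$, inequality $(*)$ at $t$ is equivalent to $U(\tau)\le V(\tau)$.

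By the central limit theorem and the boundedness of second moments, as $m\to\infty$,
$$V(\tau)\to\mathbf E\bigl(\sqrt2\,\zeta_1-\tau\bigr)_+\qquad\text{and}\qquad W(\tau)\to\mathbf E\bigl(\sqrt{2/(1+\epsilon)}\,\zeta_1-\tau\bigr)_+,$$
uniformly on $[-2K,2K]$. The quantity $\mathbf E(\sigma\zeta_1-\tau)_+$ is strictly increasing in $\sigma>0$. Hence there is $\eta=\eta(\epsilon)>0$ such that, for all large $m$,
$$V\ge W+4\eta\quad\text{on}\quad[-2K,2K].$$

Fix a finite $\eta$-net $\mathcal T$ in $[-2K,2K]$, and let
$$\phi(s)=\frac{s+\sqrt{s^2+4\eta^2}}2.$$
Then $s_+\le\phi(s)\le s_++\eta$, $0\le\phi'\le1$ and $0\le\phi''\le1/\eta$. For $\tau\in\mathcal T$ put
$$Z_\tau=\sum_{i=1}^ka_i\,\phi\left(\sqrt m\left(\frac{b_i}{a_i}-1\right)-\tau\right)\ge U(\tau).$$
Apply both parts of Lemma 6.2 to $h(s)=\phi(\sqrt m(s-1)-\tau)/\sqrt m$, with $A=\sqrt m/\eta$. We get
$$\mathbf EZ_\tau\le W(\tau)+\eta\qquad\text{and}\qquad\operatorname{Var}Z_\tau\le\frac{16}r+\frac{53}{\eta^2m}.$$

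Choose $r$ and $m_0$ so that, for $m\ge m_0$, all earlier requirements on $m$ are met and this variance is at most $\eta^2/(2|\mathcal T|)$. By Chebyshev's inequality, with probability at least $1/2$,
$$U(\tau)\le Z_\tau\le W(\tau)+2\eta\le V(\tau)-2\eta\quad\text{for all}\quad\tau\in\mathcal T.$$
In that event the Lipschitz property gives $U\le V$ on all of $[-2K,2K]$.

The two events have probabilities at least $3/4$ and $1/2$, so they intersect. Thus for $m\ge m_0$ some $b\in C_{N+r}$ satisfies $(*)$. For $m<m_0$ we use the point obtained for $m_0$, which lies in $C_{2m_0+r}$, together with $\xi_{m_0}\le_{cx}\xi_m$. The theorem follows with $M_0(\epsilon)=2m_0+r$. ∎
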